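\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\ci}{\mathcal C^I}
\newcommand{\cf}{\mathcal C^F}
\newcommand{\rf}{r^F}
\newcommand{\ri}{r^I}
\newcommand{\kf}{k^F}
\newcommand{\ki}{k^I}
\newcommand{\nf}{n^F}
\newcommand{\nii}{n^I}
\newcommand{\RLP}{R_{\mathrm{LP}}}
\newcommand{\lcm}{\operatorname{lcm}}

\begin{document}
\title{Exact Conversion Bandwidth of Stable MDS Convertible Codes in the Split Regime for Every Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed storage system can adapt to changing failure rates by converting its data from an $[\nii,\ki]$ code with redundancy $\ri$ to an $[\nf,\kf]$ code with redundancy $\rf$.
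In the split regime, one initial codeword becomes several final codewords.
For stable linear conversion between MDS codes with $\rf<\kf<\ri$, Wang and Hu proved a lower bound on the read bandwidth.
They attained it when the subpacketization $\ell$ meets divisibility conditions, over fields that grow with $\ell$.
They asked for the optimum at a prescribed $\ell$, and for fields of linear size.

We determine the minimum read bandwidth of stable MDS convertible codes in the split regime for every $\ell$, every $\ri$, and all $\rf<\kf$.
Our lower bound is an explicit formula involving a finite maximization over three integers.
It holds over every finite field and needs no linearity assumption.
An explicit linear code attains it over every $\F_q$ with $q\ge\nii$ and $q\equiv1$ modulo a certain integer that is at most $(\kf)^2$.
For fixed $\kf$, the field size is therefore linear in $\nii$, uniformly in $\ell$.
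We also characterize the values of $\ell$ for which the Wang--Hu bound is tight, show that it can otherwise be too small by an amount of order $\nii$, and realize the bandwidth of their first two constructions over every field with at least $\nii$ elements.
\end{abstract}

\section{Introduction}

Distributed storage systems protect data by spreading each codeword of an erasure code over many nodes.
How much redundancy is needed depends on the failure rate of the devices, and this rate changes as they age.
Kadekodi \emph{et al.}~\cite{KRG} showed that a system can save a considerable amount of space by retuning its code over time.
Retuning by re-encoding, however, requires reading all the data.
The \emph{convertible codes} of Maturana and Rashmi~\cite{MR22} reduce this cost by designing an $[\nii,\ki]$ initial code and an $[\nf,\kf]$ final code together.
We consider the case in which both are MDS array codes whose symbols consist of $\ell$ field elements.
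The integer $\ell$ is the \emph{subpacketization}, and the redundancies are $\ri=\nii-\ki$ and $\rf=\nf-\kf$.

Most work concerns the \emph{merge regime}, where $\kf$ is a multiple of $\ki$, or the \emph{split regime}, where $\ki=\lambda\kf$.
Two costs have been studied.
The \emph{access cost} counts the symbols that are read or written, and its optimum for linear MDS codes is known~\cite{MR22,MMR}.
The \emph{bandwidth cost} counts the field elements that are transferred.
Its optimum in the merge regime was found in~\cite{MRmerge}, and Ramkumar \emph{et al.}~\cite{RKSVK} attained it with smaller subpacketization and linear field size.

For the split regime, Maturana and Rashmi~\cite{MRsplit} gave the first bandwidth bounds and constructions.
They considered \emph{stable} conversions, which keep as many symbols as possible unchanged, and showed that re-encoding is optimal when $\rf\ge\kf$.
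Wang and Hu~\cite{WH25} and Singhvi \emph{et al.}~\cite{SCR} proved that the constructions of~\cite{MRsplit} are optimal when $\ri\le\kf$.
Shi and Fang~\cite{SF} obtained analogous results for locally repairable codes.
The work closest to ours is that of Wang and Hu~\cite{WH26} on the range $\rf<\kf<\ri$.
Their main theorem bounds the read bandwidth of stable linear conversion by the value $\RLP(\ell)$ of a linear program, whose solution has three cases.
They match it by three constructions, with field size $O(\nii\ell)$ in Cases~I and~II and $(\nii\ell)^{O(1)}$ in Case~III.
More recently, Ge \emph{et al.}~\cite{GGCTK} bounded the bandwidth for arbitrary pairs of linear codes by optimization problems with one constraint for every set of nodes.
These bounds are not known to be attainable in general.

The optimal constructions in~\cite{MRsplit,WH26} choose $\ell$ so that the fractional optimum becomes integral.
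Wang and Hu~\cite{WH26} close with two questions: what is the optimum when $\ell$ is prescribed, and can the field size be linear in the code length?
We answer the first question in full.
We answer the second in their Cases~I and~II, and in all other situations when $\kf$ is fixed.
The following results concern stable conversion with $\rf<\kf$.
\begin{itemize}
\item \textbf{The exact lower bound for every $\ell$.}
The numbers of subsymbols read from the nodes satisfy an integer program with $\nii$ variables.
We show that it always has an optimal solution of a special shape, which we call a \emph{staircase}.
This gives an explicit lower bound $R^*(\ell)$ for every $\ri$ and $\ell$ (Theorem~\ref{thm:lower}).
The bound also holds for nonlinear codes and for nodes that compute before sending.

\item \textbf{One explicit construction over small fields.}
Every feasible staircase is realized by a linear code that reads subsymbols directly (Theorem~\ref{thm:construction}).
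Thus $R^*(\ell)$ is the exact minimum.
We need $q\ge\nii$ and $q\equiv1\pmod D$ for an integer $D\le(\kf)^2$, so one can take $q\le(\kf)^{O(1)}\nii$ whatever the value of $\ell$.
For the subpacketizations used in~\cite{WH26}, every $q\ge\nii$ works in Cases~I and~II, and $D=\kf$ works in Case~III (Corollary~\ref{cor:field}).

\item \textbf{When the previous bound is tight.}
For $\kf<\ri$ we determine all $\ell$ with $R^*(\ell)=\RLP(\ell)$ (Corollary~\ref{cor:compare}).
For all other $\ell$, our bound is strictly larger.
The difference is less than $\nii$, and there are parameters for which it is at least $\nii/12$ for infinitely many $\ell$.
\end{itemize}

Several ingredients come from earlier work.
The constraints of the integer program are of cut-set type.
For linear codes they are instances of~\cite[Theorem~1]{GGCTK}, and their averages are the rank inequalities of~\cite{WH26}.
The construction uses piggybacking~\cite{RSR}, which was applied to conversion in~\cite{MRmerge,MRsplit}.
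It also uses the splitting of a global parity check into local ones, as in pyramid codes~\cite{HCL}, and the Tamo--Barg idea of a monomial that is constant on cosets~\cite{TB}, which appears in Case~III of~\cite{WH26} as well.
The new steps are the solution of the integer program and a decomposition of each staircase into scalar layers at no cost in bandwidth.
The decomposition is what makes the field size bound independent of $\ell$.

Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:bounds} proves the lower bound and compares it with that of~\cite{WH26}.
Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[a]=\{1,\ldots,a\}$ and $x^+=\max\{x,0\}$.
For a vector $u$ and a set $F$ of its indices, $u(F)=\sum_{v\in F}u_v$.

An $[N,K,\ell]$ \emph{array code} over $\F_q$ is an injective map $\F_q^{K\ell}\to(\F_q^\ell)^N$, not necessarily linear.
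Node $v$ stores the \emph{symbol} $\mathbf c_v\in\F_q^\ell$, whose entries are called \emph{subsymbols}.
The $j$-th subsymbols of all nodes form \emph{layer} $j$.
The code is MDS if every set of $K$ symbols determines the codeword.

\begin{definition}[Stable MDS convertible code~\cite{MR22,MRsplit}]\label{def:code}
Let $\lambda\ge2$ and $\ki=\lambda\kf$.
A \emph{stable $[\nii,\ki;\nf,\kf;\ell]$ MDS convertible code} has an $[\nii,\ki,\ell]$ MDS array code $\ci$, an $[\nf,\kf,\ell]$ MDS array code $\cf$, and a procedure of the following form that turns $\ci(\mathbf m_1,\ldots,\mathbf m_\lambda)$ into $\cf(\mathbf m_1),\ldots,\cf(\mathbf m_\lambda)$.
\begin{itemize}
\item The initial nodes are partitioned into \emph{groups} $G_1,\ldots,G_\lambda$ of size $\kf$ and a set $P$ of $\ri$ \emph{retired} nodes.
The symbols of $G_t$ appear \emph{unchanged} in the $t$-th final codeword.
\item Each initial node $v$ sends $f_v(\mathbf c_v)$, where $f_v:\F_q^\ell\to\F_q^{\beta_v}$ is a fixed function and $\beta_v\in\{0,\ldots,\ell\}$.
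The $\rf$ \emph{new} symbols of each final codeword are computed from the data sent.
\end{itemize}
The \emph{read bandwidth} is $R=\sum_v\beta_v$.
\end{definition}

Such a procedure always writes $\lambda\rf\ell$ subsymbols, so $R$ determines the total bandwidth.
We call the convertible code \emph{linear with direct reads} if both codes are linear, each $f_v$ selects $\beta_v$ subsymbols, and the new symbols are linear in the data sent.
This is the model of~\cite{WH26}.
Our lower bound holds in the generality of Definition~\ref{def:code}, while our construction is linear with direct reads.

From now on we abbreviate
\[
k=\kf,\qquad r=\rf,\qquad \rho=\ri,\qquad n=\nii=\lambda k+\rho,
\]
and assume $1\le r<k$ and $\rho\ge1$.
The nodes of $G_t$ are $(t,1),\ldots,(t,k)$.
We also put $\alpha_s=\min\{\rho,sk\}$.

The next lemma is the parity-check form of piggybacking~\cite{RSR}.

\begin{lemma}[Triangular parity checks]\label{lem:triangular}
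Let $H$ be a block triangular matrix with $\ell\times\ell$ blocks of size $d\times N$, where block column $j$ corresponds to layer $j$.
If any $d$ columns of each diagonal block are independent, then $H$ is a parity-check matrix of an $[N,N-d,\ell]$ MDS array code.
\end{lemma}

\begin{proof}
The columns belonging to any $d$ nodes form a block triangular matrix with invertible diagonal blocks.
\end{proof}

To state the bound of~\cite{WH26}, let $x$ and $y$ be the total amounts read from unchanged and retired nodes.
Write $x=\ki(\ell-\bar u)$ and $y=\rho(\ell-\bar v)$.
Then $\RLP(\ell)$ is the minimum of $x+y$ over real $\bar u,\bar v\in[0,\ell]$ subject to
\begin{equation}\label{eq:lp}
\bigl(\alpha_s+(\lambda-s)r\bigr)\bar u+(\rho-\alpha_s)\bar v\le\rho\ell,\qquad 0\le s<\lambda .
\end{equation}
For $k<\rho<\ki$, set $m=\lfloor(\rho-1)/k\rfloor$, $\delta=\rho-mk$, and
\[
\Delta=\rho(k-r)+\ki r,\qquad T=\rho+(\lambda-m-1)r,\qquad
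\Gamma=\frac{\rho\,(mk+(\lambda-m)r)}{\ki\delta}.
\]

\begin{lemma}[{\cite[Theorem~1 and its proof]{WH26}}]\label{lem:WH}
Let $k<\rho$.
If $\rho\ge\ki$ (Case~I), then $\RLP(\ell)=\lambda r\ell$.
If $\rho<\ki$, then an optimal point $(\bar u,\bar v)$ is
\[
\frac{\rho\ell}{\Delta}\,(k,\;k-r)\quad\text{if }\Gamma\ge1\text{ (Case II)},\qquad
\frac{\rho\ell}{\delta T}\,(\delta,\;\delta-r)\quad\text{if }\Gamma<1\text{ (Case III)}.
\]
In these two cases, every optimal point satisfies constraint $s=m$ with equality, and the optimal point is unique if $\Gamma\ne1$.
\end{lemma}

The last sentence follows from the description of the feasible region in~\cite{WH26}.
In the $(x,y)$-plane, its lower boundary follows the line $s=m$, of slope $-\Gamma$, and then the line $s=0$, of slope $-r/k>-1$.
We use Lemma~\ref{lem:WH} only for comparison.
The following result is used only to estimate the smallest usable field.

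\begin{lemma}[Linnik~\cite{Linnik}]\label{lem:linnik}
There are absolute constants $c,L$ such that, for every $D\ge2$, some prime congruent to $1$ modulo $D$ is at most $cD^L$.
\end{lemma}

\section{A Family of Counting Inequalities and the Exact Lower Bound}\label{sec:bounds}

We first obtain an integer program for the amounts of unread data.
We then solve it by exchange arguments and compare its value with $\RLP(\ell)$.

\subsection{A Family of Counting Inequalities}

A \emph{profile} $u$ assigns an integer $u_v\in\{0,\ldots,\ell\}$ to each initial node.
Its \emph{weight} is $|u|=\sum_vu_v$.
The profile of a convertible code is $u_v=\ell-\beta_v$, so that $R=n\ell-|u|$.

Call a set $F$ of initial nodes \emph{decodable} if
\[
|F\cap P|+\sum_{t:\;|F\cap G_t|>r}|F\cap G_t|\le\rho .
\]
Call a profile \emph{admissible} if
\begin{equation}\label{eq:cut}
u(F)\le\rho\ell\qquad\text{for every decodable set }F.
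\end{equation}
In terms of $\beta_v=\ell-u_v$, this says $\beta(F)\ge(|F|-\rho)\ell$.

\begin{lemma}\label{lem:cut}
The profile of a stable MDS convertible code is admissible.
\end{lemma}

\begin{proof}
Let $F$ be decodable.
Suppose that we are given $\mathbf c_v$ for $v\notin F$ and $f_v(\mathbf c_v)$ for $v\in F$.
Then we know all the data sent, and hence all new symbols.
If $|F\cap G_t|\le r$, we know at least $k$ symbols of the $t$-th final codeword and can recover all of $G_t$.
After this, at most $\rho$ initial symbols are unknown, so the initial codeword is determined.
Counting codewords gives $\ki\ell\le(n-|F|)\ell+\beta(F)=n\ell-u(F)$.
\end{proof}

A profile is \emph{sorted} if $u_{t,1}\ge\cdots\ge u_{t,k}$ for every $t$.
A decodable set is \emph{standard} if it meets each $G_t$ in its first $e_t$ nodes, where $r\le e_t\le k$.
For a sorted profile it suffices to check~\eqref{eq:cut} on standard sets.
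Indeed, replacing $F\cap G_t$ by the first $\max\{r,|F\cap G_t|\}$ nodes of $G_t$ keeps $F$ decodable and does not decrease $u(F)$.

A sorted profile is \emph{ordered} if also $u_{1,i}\ge\cdots\ge u_{\lambda,i}$ for every $i$.
For such a profile and $0\le s\le\lambda$, let $n_j(s)$ be the number of nodes $v\in P\cup G_1\cup\cdots\cup G_s$ with $u_v\ge j$, and put
\begin{equation}\label{eq:Phi}
\Phi(s)=\sum_{j=1}^{\ell}\min\{\rho,n_j(s)\}+\sum_{t>s}\sum_{i=1}^{r}u_{t,i}.
\end{equation}

\begin{lemma}\label{lem:ordered}
An ordered profile is admissible if and only if $\Phi(s)\le\rho\ell$ for $0\le s\le\lambda$.
\end{lemma}

\begin{proof}
The first sum in~\eqref{eq:Phi} is the total of the $\rho$ largest entries on $P\cup G_1\cup\cdots\cup G_s$.
Hence $\Phi(s)=u(F)$ for a decodable set $F$.

Conversely, let $F$ be standard.
If $t<t'$ and $e_t<e_{t'}$, interchanging $e_t$ and $e_{t'}$ does not decrease $u(F)$.
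So we may assume $e_1\ge\cdots\ge e_\lambda$.
Then $u(F)\le\Phi(s)$, where $s$ is the number of $t$ with $e_t>r$.
\end{proof}

\subsection{Reduction to Staircase Profiles}

A profile is \emph{balanced} on a set of nodes if its entries there differ by at most one.

\begin{definition}
Let $0\le a<\ell$, $0\le p\le\lambda$, $r<g\le k$ and $0\le V\le\rho\ell$ be integers.
The \emph{staircase} $(a,p,g,V)$ is the profile that is balanced on $P$ with $u(P)=V$ and has
\[
u_{t,i}=\begin{cases}a+1,& t\le p\text{ and }i\le g,\\ a,&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:staircase}
Some admissible profile of maximum weight is a staircase.
\end{lemma}

\begin{proof}
Write $V=u(P)$ and $U_t=u(G_t)$.
Among the admissible profiles of maximum weight, keep those with the largest $V$.
Among these, choose one with the smallest $\sum_tU_t^2$.

\emph{Step 1: we may assume that $u$ is ordered, and balanced on $P$ and on each group.}
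Suppose that two entries in $P$, or two entries in one group, differ by at least two.
Move a unit from the larger entry to the smaller one.
The result is a convex combination of $u$ and the profile with these entries interchanged.
Both are admissible, so the result is admissible too.
Repeating this move balances $P$ and each group without changing $V$ or any $U_t$.
Now sort each group and arrange $U_1\ge\cdots\ge U_\lambda$.
Then
\begin{equation}\label{eq:balanced}
u_{t,i}=\left\lceil\frac{U_t-i+1}{k}\right\rceil ,
\end{equation}
so $u$ is ordered.

\emph{Step 2: $U_t\bmod k\notin[r]$ for every $t$.}
Suppose that $U_t\bmod k=i\in[r]$.
The set $P\cup\{(t,1)\}$ is decodable and $u_{t,1}>0$, so some retired node has entry less than $\ell$.
Move a unit from $(t,i)$ to that node.
The profile stays sorted.
Every standard set contains $(t,i)$, so the profile stays admissible.
This contradicts the maximality of $V$.

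\emph{Step 3: for all $t,t'$,}
\begin{equation}\label{eq:close}
U_t\le U_{t'}+1\ \text{ if }k\nmid U_{t'},\qquad U_t\le U_{t'}+k\ \text{ if }k\mid U_{t'}.
\end{equation}
If either statement fails, we construct a sorted profile $u'$ with the same weight, the same $V$, and smaller $\sum_tU_t^2$.
For each standard $F$ with $u'(F)>u(F)$, we then find a standard $F'$ with $u'(F)\le u(F')$.
This shows that $u'$ is admissible, which is a contradiction.

First let $k\nmid U_{t'}$ and $U_t\ge U_{t'}+2$.
Let $i$ and $i'$ be the numbers of largest entries in $G_t$ and $G_{t'}$.
Step~2 gives $r<i'<k$.
Obtain $u'$ by moving a unit from $(t,i)$ to $(t',i'+1)$.
If $u'(F)>u(F)$, then $e_t<i$, $e_{t'}>i'$ and $u'(F)=u(F)+1$.
If $e_t>r$, obtain $F'$ by replacing $(e_t,e_{t'})$ with $(e_t+1,e_{t'}-1)$.
Then
\[
u(F')-u(F)=u_{t,1}-(u_{t',1}-1)\ge1 .
\]
If $e_t=r$, obtain $F'$ by interchanging $e_t$ and $e_{t'}$.
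By~\eqref{eq:balanced},
\[
u(F')-u(F)=\sum_{r<d\le e_{t'}}(u_{t,d}-u_{t',d})\ge u_{t,i'+1}-u_{t',i'+1}\ge1 .
\]

Next let $k\mid U_{t'}$ and $U_t>U_{t'}+k$.
Then $u_{t,d}\ge u_{t',d}+1$ for all $d$.
Obtain $u'$ by lowering all entries of $G_t$ by one and raising all entries of $G_{t'}$ by one.
Now $u'(F)-u(F)=e_{t'}-e_t$.
When this is positive, interchanging $e_t$ and $e_{t'}$ increases $u(F)$ by at least the same amount.
This proves~\eqref{eq:close}.

Put $a=\lfloor U_\lambda/k\rfloor$ and $U_t=ak+g_t$.
By~\eqref{eq:close}, we have $0\le g_t\le k$, and any two nonzero $g_t$ differ by at most one.
By Step~2, every nonzero $g_t$ exceeds $r$.
If the nonzero $g_t$ are all equal, or there are none, then $u$ is a staircase.
(If $a=\ell$, it is the staircase $(\ell-1,\lambda,k,V)$.)

\emph{Step 4: the nonzero $g_t$ are all equal.}
Otherwise $g_1=\cdots=g_i=g+1$ and $g_{i+1}=g>r$ for some $i\ge1$.
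We apply Lemma~\ref{lem:ordered} to two ordered modifications of $u$.
Neither changes the second sum in~\eqref{eq:Phi}.
Below, $\Phi$ and $n_j$ refer to $u$ itself.

The first modification raises $u_{i+1,g+1}$ by one.
It increases the weight, so it is not admissible.
Its only effect on~\eqref{eq:Phi} is to increase $n_{a+1}(s)$ by one for $s>i$.
Hence there is $s_1>i$ with
\[
\Phi(s_1)=\rho\ell\qquad\text{and}\qquad n_{a+1}(s_1)<\rho .
\]
In particular, some retired node has an entry $b\le a$.

The second modification moves a unit from $(i,g+1)$ to this retired node.
It keeps the weight and increases $V$, so it is not admissible either.
For $s\ge i$, it moves a unit from $n_{a+1}(s)$ to $n_{b+1}(s)$.
Since $n_{b+1}(s)\ge n_{a+1}(s)$ and $\min\{\rho,\cdot\}$ is concave, this does not increase~\eqref{eq:Phi}.
For $s<i$, it increases~\eqref{eq:Phi} by at most one.
Hence $\Phi(s_2)=\rho\ell$ for some $s_2<i$.

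For $1\le s\le s_1$, the inequality $n_{a+1}(s_1)<\rho$ gives
\[
\Phi(s)-\Phi(s-1)=\sum_{j\le a}\Bigl(\min\{\rho,n_j(0)+sk\}-\min\{\rho,n_j(0)+(s-1)k\}\Bigr)-ra+(g_s-r)^+ .
\]
These differences are nonincreasing in $s$, and they decrease strictly from $s=i$ to $s=i+1$.
Since $s_2<i<s_1$ and $\Phi(s_2)=\Phi(s_1)=\rho\ell$, it follows that $\Phi(i)>\rho\ell$.
This contradicts the admissibility of $u$.
\end{proof}

\subsection{The Lower Bound for Every Subpacketization}

\begin{thm}\label{thm:lower}
Let $\lambda\ge2$, $1\le r<k$, $\rho\ge1$ and $\ell\ge1$.
For integers $0\le a<\ell$, $0\le p\le\lambda$, $r<g\le k$ and $0\le s\le\lambda$, define $\alpha_s=\min\{\rho,sk\}$,
\[
\gamma_s=\min\{\rho,\,sg,\,pg\},\qquad
b_s=\rho\ell-r\bigl((\lambda-s)a+(p-s)^+\bigr)-a\alpha_s-\gamma_s .
\]
Let $\mathcal A$ be the set of triples $(a,p,g)$ for which $b_0,\ldots,b_\lambda\ge0$.
For such a triple, put
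\[
V_s=\begin{cases}
b_s+\alpha_s\left\lfloor\dfrac{b_s}{\rho-\alpha_s}\right\rfloor,& b_s<a(\rho-\alpha_s),\\[3mm]
b_s+a\alpha_s,& 0\le b_s-a(\rho-\alpha_s)<\rho-\gamma_s,\\[1mm]
b_s+a\alpha_s+\gamma_s,&\text{otherwise.}
\end{cases}
\]
Then every stable $[\lambda k+\rho,\lambda k;k+r,k;\ell]$ MDS convertible code, over any finite field, satisfies
\begin{equation}\label{eq:Rstar}
R\ \ge\ R^*(\ell):=n\ell-\max_{(a,p,g)\in\mathcal A}\Bigl\{\ki a+pg+\min_{0\le s\le\lambda}V_s\Bigr\}.
\end{equation}
Moreover, $n\ell-R^*(\ell)$ is the maximum weight of an admissible profile, and a staircase attains it.
\end{thm}

\begin{proof}
The staircase $(a,p,g,V)$ is ordered and has weight $\ki a+pg+V$.
The number of retired nodes with entry at least $j$ is $\rho_j=\min\{\rho,(V-(j-1)\rho)^+\}$.
Hence
\begin{equation}\label{eq:Phistair}
\begin{split}
\Phi(s)={}&\sum_{j\le a}\min\{\rho,\rho_j+sk\}+\min\bigl\{\rho,\rho_{a+1}+g\min\{s,p\}\bigr\}+\sum_{j>a+1}\rho_j\\
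&+r\bigl((\lambda-s)a+(p-s)^+\bigr).
\end{split}
\end{equation}
At $V=0$ this equals $\rho\ell-b_s$.
Now increase $V$ one unit at a time, so that $\rho_1,\rho_2,\ldots$ rise to $\rho$ in turn.
For each $j\le a$, the first $\rho-\alpha_s$ units added to $\rho_j$ each increase $\Phi(s)$ by one, and the other $\alpha_s$ units leave it unchanged.
For $j=a+1$ the same holds with $\gamma_s$ in place of $\alpha_s$.
Every later unit increases $\Phi(s)$ by one.
Thus $\Phi(s)\le\rho\ell$ if and only if $b_s\ge0$ and $V\le V_s$.
Note also that $V_0=b_0\le\rho\ell$.

By Lemma~\ref{lem:ordered}, the maximum in~\eqref{eq:Rstar} is therefore the largest weight of an admissible staircase.
Lemmas~\ref{lem:cut} and~\ref{lem:staircase} complete the proof.
\end{proof}

Formula~\eqref{eq:Rstar} can be evaluated with $O(\lambda\ki\ell)$ arithmetic operations.
We next compare it with the bound of Wang and Hu.

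\begin{cor}\label{cor:compare}
Let $r<k<\rho$.
Then $\RLP(\ell)\le R^*(\ell)<\RLP(\ell)+n$ for every $\ell$.
The equality $R^*(\ell)=\RLP(\ell)$ holds if and only if
\[
\begin{cases}
(\rho-k)\lfloor r\ell/k\rfloor\ge(\lambda-1)r\ell,&\text{when }\rho\ge\ki,\\
\Delta\mid\rho\ell\gcd(k,r),&\text{when }\rho<\ki,\ \Gamma>1,\\
\delta T\mid\rho\ell\gcd(\delta,r),&\text{when }\rho<\ki,\ \Gamma<1,\\
\text{some optimal point }(\bar u,\bar v)\text{ of the linear program is integral},&\text{when }\rho<\ki,\ \Gamma=1.
\end{cases}
\]
\end{cor}

\begin{proof}
Consider the real vector equal to $\bar u\in[0,\ell]$ on all groups and to $\bar v\in[0,\ell]$ on $P$.
We claim that it satisfies~\eqref{eq:cut} if and only if~\eqref{eq:lp} holds.
Each left side of~\eqref{eq:lp} is the weight of a decodable set, which proves one direction.
For the other, suppose that a decodable set meets exactly $s$ groups in more than $r$ nodes, and has $e\le\alpha_s$ nodes in these groups.
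Its weight is at most $(e+(\lambda-s)r)\bar u+(\rho-e)\bar v$, which is affine in $e$.
At $e=0$ this is at most $\rho\ell$ by constraint $0$.
At $e=\alpha_s$ it is at most $\rho\ell$ by constraint $s$, or by $\bar u,\bar v\le\ell$ if $s=\lambda$.

The decodable sets are invariant under permutations of $P$, permutations within groups, and permutations of the groups.
Averaging an admissible profile over these permutations gives a feasible point of~\eqref{eq:lp}, so $\RLP(\ell)\le R^*(\ell)$.
Rounding down an optimal $(\bar u,\bar v)$ gives an admissible profile and loses less than $n$ in weight.
This proves the two inequalities.

Let $\rho<\ki$.
An integral optimal point gives equality.
Conversely, suppose that equality holds, and let $u$ be admissible of maximum weight.
Its average $(\bar u,\bar v)$ is optimal.
Consider the decodable sets made of $m$ whole groups, $\delta$ retired nodes, and $r$ nodes from every other group.
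By Lemma~\ref{lem:WH} their average weight is $\rho\ell$, so each has weight exactly $\rho\ell$.
We have $0<\delta<\rho$, $0<r<k$ and $0<m<\lambda$.
Changing one node of such a set shows that $u$ is constant on $P$ and on each group.
Changing one of the $m$ whole groups shows that all groups have the same constant.
Hence $\bar u$ and $\bar v$ are integers.
For $\Gamma\ne1$, the divisibility conditions express the integrality of the unique optimal point in Lemma~\ref{lem:WH}.

Now let $\rho\ge\ki$, and suppose that an admissible profile has $x+y=\lambda r\ell$.
Constraint $0$ reads $(r/k)x+y\ge\lambda r\ell$, so $x=0$.
Let $J$ consist of the $\rho-k$ retired nodes with the smallest $\beta_v$.
Applying~\eqref{eq:cut} to $J\cup G_1$ together with $r$ nodes of each other group gives $\beta(J)\ge(\lambda-1)r\ell$.
The other $k$ retired nodes then send at most $r\ell$ in total.
So each node of $J$ sends at most $\lfloor r\ell/k\rfloor$, and the stated condition follows.

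Conversely, assume the condition.
Read nothing from the groups, and read $r\ell$ subsymbols from $k$ retired nodes as evenly as possible.
Read $(\lambda-1)r\ell$ subsymbols from the other retired nodes, at most $\lfloor r\ell/k\rfloor$ from each.
Any $sk$ retired nodes send at most $sr\ell$, so any $\rho-sk$ of them send at least $(\lambda-s)r\ell$.
This is the inequality $\Phi(s)\le\rho\ell$, so the profile is admissible.
\end{proof}

In particular, for $\rho>\ki$ equality holds for all $\ell\ge(\rho-k)(k-1)/(r(\rho-\ki))$, with no divisibility condition.

\begin{remark}
The order $n$ of the difference cannot be reduced, even for large $\ell$.
Take $r=1$, $\rho=\ki$, even $\lambda$ and $k$, and $\ell=ek+k/2$ with an integer $e\ge0$.
Then $\RLP(\ell)=\lambda\ell=\ki(e+\frac12)$.
Given an admissible profile, let $J$ consist of the $\ki/2$ retired nodes with the smallest $\beta_v$.
Average~\eqref{eq:cut} over the sets made of $J$, half of the groups, and one node from each other group.
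This gives
\[
\beta(J)+\frac{k+1}{2k}\,x\ge\frac{\lambda\ell}{2}.
\]
If $\beta(J)\le e\ki/2$, then $x\ge\frac{k\,\ki}{2(k+1)}$, and constraint $0$ gives $x+y-\lambda\ell\ge(1-\frac1k)x\ge\ki/6$.
Otherwise every retired node outside $J$ sends at least $e+1$, so $x+y\ge\lambda\ell/2+(e+1)\ki/2=\lambda\ell+\ki/4$.
Since $n=2\ki$, we obtain $R^*(\ell)\ge\RLP(\ell)+n/12$.
\end{remark}

\begin{remark}
For $(\lambda,\kf,\rf,\ri)=(4,6,1,8)$, the value $\RLP(\ell)=9\ell$ is always an integer.
Nevertheless, by Corollary~\ref{cor:compare} it equals $R^*(\ell)$ only when $8\mid\ell$.
Formula~\eqref{eq:Rstar} gives the following values and maximizing triples.
\begin{center}\small
\begin{tabular}{c|cccccccc}
$\ell$&1&2&3&4&5&6&7&8\\\hline
$\RLP(\ell)$&9&18&27&36&45&54&63&72\\
$R^*(\ell)$&19&24&31&39&48&60&68&72\\
$(a,p,g)$&$(0,1,6)$&$(1,4,2)$&$(2,1,2)$&$(2,4,6)$&$(3,4,6)$&$(4,2,3)$&$(4,4,6)$&$(5,4,6)$
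\end{tabular}
\end{center}
The value at $\ell=1$ is the optimal read access cost $(\lambda-1)\kf+\rf$ of~\cite{MMR}.
\end{remark}

\section{An Explicit Construction Attaining the Lower Bound}\label{sec:construction}

In this section we realize every admissible staircase.

\begin{thm}\label{thm:construction}
Let $u$ be an admissible staircase $(a,p,g,V)$.
Let $q\ge n$ be a prime power with $q\equiv1\pmod{\lcm(k,g)}$.
Then there is a stable MDS convertible code over $\F_q$, linear with direct reads, whose profile is $u$.
If $\Phi(0)=\rho\ell$, then the congruence is not needed.
\end{thm}

If $p=a=0$, all unchanged symbols are read, and we can use Reed--Solomon codes in every layer and re-encode.
If $p=0<a$, then $u$ is also the staircase $(a-1,\lambda,k,V)$.
So we assume $p\ge1$.

Node $v$ will send its last $\ell-u_v$ subsymbols.
The unread nodes in layer $j$ form the set $B_j=\{v:u_v\ge j\}$, and $B_1\supseteq\cdots\supseteq B_\ell$.
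The \emph{unread part} of a linear form in the initial subsymbols is obtained by deleting the terms that are read.
Our goal is to make the unread part of every final parity check equal to the unread part of an initial parity check.

\subsection{Distributing the Final Checks Among the Layers}

Put $(k_j,\lambda_j)=(k,\lambda)$ for $j\le a$, and $(k_{a+1},\lambda_{a+1})=(g,p)$.
For $j\le a+1$, the set $B_j$ consists of $\rho_j$ retired nodes and the first $k_j$ nodes of the first $\lambda_j$ groups.
For $j>a+1$, it consists of $\rho_j$ retired nodes.
Let $z_j=\rho-\rho_j$, so that $z_1\le\cdots\le z_\ell$.
For $j\le a+1$, define
\[
\mu_j(t)=\begin{cases}
k_j,&t=0,\\
\min\bigl\{k_j,(z_j-(t-1)k_j)^+\bigr\},&1\le t\le\lambda_j,\\
0,&t>\lambda_j,
\end{cases}
\qquad\text{and put}\qquad M(t)=\sum_{j\le a}\mu_j(t).
\]
Each $\mu_j$ is nonincreasing, and $\mu_1(t)\le\cdots\le\mu_a(t)$.
Let $c_t=r(a+1)$ for $t\le p$ and $c_t=ra$ for $t>p$.
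Then~\eqref{eq:Phistair} becomes
\begin{equation}\label{eq:Phimu}
\Phi(s)=V+\sum_{t=1}^{s}\bigl(M(t)+\mu_{a+1}(t)\bigr)+\sum_{t=s+1}^{\lambda}c_t .
\end{equation}
Let $s^*$ be the smallest maximizer of $\Phi$ on $\{0,\ldots,\lambda\}$, and put $s_j=\min\{s^*,\lambda_j\}$.
If $\Phi(0)=\rho\ell$, then $s^*=0$.

Exactly $c_t$ checks of the $t$-th final codeword will have a nonzero unread part.
The next lemma says how many of them to assign to each layer.

\begin{lemma}\label{lem:allocation}
There are nonnegative integers $h_1,\ldots,h_{a+1}$ and $h'_1\le\cdots\le h'_a$ such that
\begin{enumerate}
\item[(i)] $\sum_jh_j=r(a+1)$ and $\sum_jh'_j=ra$;
\item[(ii)] $h_j\le h'_j\le k$ for $j\le a$, with $h_j=h'_j$ if $s^*>p$;
\item[(iii)] $\mu_j(s_j+1)\le h_j\le\mu_j(s_j)$ for $j\le a+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that one nondecreasing integer sequence is entrywise at most another.
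Then every integer between their sums is the sum of a nondecreasing integer sequence lying between them.
To see this, raise the entries of the first sequence to those of the second one unit at a time, starting from the last entry.
We call this \emph{interpolation}.

Suppose first that $s^*>p$.
By~\eqref{eq:Phimu} and the choice of $s^*$, we have $M(s^*)>ra\ge M(s^*+1)$.
Interpolation gives $h_1\le\cdots\le h_a$ with sum $ra$ that satisfy (iii).
Set $h'_j=h_j$ and $h_{a+1}=r$.
Since $M(s^*)>0$, some $j\le a$ has $z_j>pk$.
Hence $z_{a+1}>pg$ and $\mu_{a+1}(p)=g>r$.
As $\mu_{a+1}(p+1)=0$, condition (iii) also holds for $j=a+1$.

Suppose now that $s^*\le p$.
Then
\begin{equation}\label{eq:localmax}
M(s^*)+\mu_{a+1}(s^*)\ \ge\ r(a+1)\ \ge\ M(s^*+1)+\mu_{a+1}(s^*+1).
\end{equation}
Both inequalities follow from the maximality of $\Phi(s^*)$, except that the first is immediate for $s^*=0$ and the second for $s^*=\lambda$.
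Moreover, $z_j-(t-1)k\le z_{a+1}-(t-1)g$ for $j\le a$ and $t\ge1$.
Since $g>r$, it follows that
\begin{equation}\label{eq:small}
1\le t\le p\ \text{ and }\ \mu_{a+1}(t)<r\quad\Longrightarrow\quad M(t)\le ra .
\end{equation}
We claim that
\[
\mu_{a+1}(s^*)\ge r\qquad\text{and}\qquad M(s^*+1)\le ra .
\]
The first claim is clear for $s^*=0$, and otherwise follows from~\eqref{eq:localmax} and~\eqref{eq:small}.
For $s^*=p$, the second claim follows from the maximality of $\Phi(p)$, or from $M(\lambda+1)=0$.
For $s^*<p$, it follows from~\eqref{eq:localmax} if $\mu_{a+1}(s^*+1)\ge r$, and from~\eqref{eq:small} otherwise.

Set
\[
h_{a+1}=\min\bigl\{\mu_{a+1}(s^*),\ r(a+1)-M(s^*+1)\bigr\}.
\]
The two claims give $h_{a+1}\ge r$.
By~\eqref{eq:localmax} and monotonicity, $h_{a+1}$ satisfies (iii), and
\[
M(s^*+1)\le r(a+1)-h_{a+1}\le M(s^*).
\]
Interpolation gives $h_1\le\cdots\le h_a$ that satisfy (iii) and have sum $r(a+1)-h_{a+1}\le ra$.
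A second interpolation, between $(h_1,\ldots,h_a)$ and $(k,\ldots,k)$, gives $h'_1,\ldots,h'_a$.
\end{proof}

For $j\le a+1$ and $t\in[\lambda_j]$, put $c_{t,j}=h_j$ if $t\le p$ and $c_{t,j}=h'_j$ if $t>p$.
Put $c_{t,j}=0$ for all other pairs.
Lemma~\ref{lem:allocation} gives $\sum_jc_{t,j}=c_t$ and, for $j\le a+1$,
\begin{equation}\label{eq:ctj}
c_{t,j}=h_j\quad(1\le t\le s_j),\qquad h_j\le c_{t,j}\le k_j\quad(1\le t\le\lambda_j).
\end{equation}

\subsection{Construction of the Final Code $\cf$}

Let $\omega$ be a primitive element of $\F_q$.
For $j\le a+1$, $i\in[k_j]$ and $t\in[\lambda_j]$, set
\[
(\xi_{j,i},\,\zeta_{j,t})=\begin{cases}
(\omega^{i(q-1)/k_j},\ \omega^{t}),&k_j\mid q-1,\\
(\omega^{i},\ \omega^{tk_j}),&\text{otherwise.}
\end{cases}
\]
Since $\lambda_jk_j\le q-1$, the products $\zeta_{j,t}\xi_{j,i}$ are distinct for each fixed $j$.
Under the hypotheses of Theorem~\ref{thm:construction}, the second alternative occurs only when $s^*=0$.
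For every $j\in[\ell]$, choose the remaining points so that $\xi_{j,1},\ldots,\xi_{j,k+r}$ are distinct.
This is possible because $q\ge n>k+r$.

Let $x_{i,j}$ be the $j$-th subsymbol of the $i$-th final symbol.
The first $k$ symbols are the unchanged ones.
Start with the $r\ell$ Reed--Solomon check forms
\[
\sum_{i=1}^{k+r}\xi_{j,i}^{\,\nu}x_{i,j},\qquad j\in[\ell],\ 0\le\nu<r,
\]
and give each the \emph{label} $(j,\nu)$.
To \emph{attach} a pair $(j',\nu')$ to a check means to add $\sum_{i=1}^{k}\xi_{j',i}^{\,\nu'}x_{i,j'}$ to it and to change its label to $(j',\nu')$.
We do this in two rounds.
\begin{enumerate}
\item Attach the pairs $(j',\nu')$ with $j'\le a$ and $r\le\nu'<h'_{j'}$, one each, to the checks labelled $(j,\nu)$ with $j\le a$ and $h'_j\le\nu<r$.
The two sets have equal size because $\sum_jh'_j=ra$.
We always have $j<j'$, because $h'_j<r<h'_{j'}$.
Afterwards, the labels with $j\le a$ are the pairs with $0\le\nu<h'_j$, each occurring once.
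\item Attach the pairs $(a+1,\nu')$ with $r\le\nu'<h_{a+1}$, one each, to the checks now labelled $(j,\nu)$ with $j\le a$ and $h_j\le\nu<h'_j$.
The two sets have equal size because $\sum_{j\le a}(h'_j-h_j)=h_{a+1}-r$.
Afterwards, the labels with $j\le a+1$ are the pairs with $0\le\nu<h_j$, each occurring once.
\end{enumerate}
Let $\cf$ be the code on which the resulting forms vanish.
Each check has received terms only from layers above its original one, so $\cf$ is MDS by Lemma~\ref{lem:triangular}.
The same code is used for all $\lambda$ final codewords.

We now describe the unread parts of these checks when the unchanged symbols are those of $G_t$.
Identify a form in the unread subsymbols of layer $j$ with a vector in $\F_q^{B_j}$.
Let $\varepsilon_{t,j,\nu}\in\F_q^{B_j}$ have entry $\xi_{j,i}^{\,\nu}$ at $(t,i)$ for $i\in[k_j]$, and zero elsewhere.

If $t\le p$, the checks originating in layers above $a+1$ have zero unread part.
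In each other check, the highest layer present is given by its label after the second round.
If $t>p$, layer $a+1$ of $G_t$ is read completely.
The checks originating in layers above $a$ then have zero unread part, and the terms added in the second round disappear.
So for $t>p$ the labels after the first round apply.
In both cases, the nonzero unread parts are
\begin{equation}\label{eq:unread}
\varphi_{t,j,\nu}=\varepsilon_{t,j,\nu}+(\text{terms from layers below }j),\qquad j\le a+1,\ 0\le\nu<c_{t,j}.
\end{equation}

Let $\Lambda_j\subseteq\F_q^{B_j}$ be the span of the vectors $\varepsilon_{t,j,\nu}$ with $0\le\nu<c_{t,j}$.
These vectors are independent, because different groups have disjoint supports and $c_{t,j}\le k_j$.
Hence $\varepsilon_{t,j,\nu}\mapsto\varphi_{t,j,\nu}$ extends to a linear map $\sigma_j$ on $\Lambda_j$.
For every $\varepsilon\in\Lambda_j$, the form $\sigma_j(\varepsilon)-\varepsilon$ involves only unread subsymbols in layers below $j$.
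For $j>a+1$ we have $\Lambda_j=0$.

\subsection{Construction of the Initial Code $\ci$}

For each layer $j$, assign distinct points $\theta_{j,v}\in\F_q$ to the $n$ initial nodes, with $\theta_{j,(t,i)}=\zeta_{j,t}\xi_{j,i}$ for $(t,i)\in B_j$.
Let
\[
\Pi_j(X)=\prod_{v\in P\cap B_j}(X-\theta_{j,v}),\qquad
w_{j,v}=\begin{cases}\Pi_j(\theta_{j,v})^{-1},&v\notin P,\\ 1,&v\in P,\end{cases}
\]
and define the generalized Reed--Solomon space
\[
\mathcal H_j=\bigl\{(w_{j,v}f(\theta_{j,v}))_v:\ f\in\F_q[X],\ \deg f<\rho\bigr\}.
\]
We regard its elements as linear forms in layer $j$.
Let $\mathcal H'_j\subseteq\F_q^{B_j}$ be the space of their unread parts.
Then $\dim\mathcal H'_j=\min\{\rho,|B_j|\}$.
Put $N_j=\dim(\mathcal H'_j+\Lambda_j)$.

\begin{lemma}\label{lem:dimension}
We have $\sum_{j=1}^{\ell}N_j\le\Phi(s^*)\le\rho\ell$.
\end{lemma}

\begin{proof}
For $j>a+1$ we have $N_j=\rho_j$.
By~\eqref{eq:Phimu}, it suffices to show that
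\begin{equation}\label{eq:Nj}
N_j\le\rho_j+\sum_{t=1}^{s_j}\mu_j(t)+\sum_{t=s_j+1}^{\lambda_j}c_{t,j}\qquad(j\le a+1).
\end{equation}
Suppose that $h_j=k_j$ or $z_j\ge\lambda_jk_j$.
Then Lemma~\ref{lem:allocation}(iii) and~\eqref{eq:ctj} show that every term of the two sums equals $k_j$.
The right side of~\eqref{eq:Nj} is $|B_j|$, so the inequality holds.

Now let $h_j<k_j$ and $z_j<\lambda_jk_j$.
The polynomials of degree less than $\rho$ are spanned by the $\rho_j$ monomials of degree less than $\rho_j$ and the polynomials $\Pi_jX^d$ with $0\le d<z_j$.
The unread part given by $\Pi_jX^d$ is zero on retired nodes and equals $(\zeta_{j,t}\xi_{j,i})^d$ at $(t,i)$.
It is therefore
\begin{equation}\label{eq:split}
\sum_{t=1}^{\lambda_j}\zeta_{j,t}^{\,d}\ \varepsilon_{t,j,\,d\bmod k_j}.
\end{equation}
If $k_j\mid q-1$, this holds because $\xi_{j,i}^{\,k_j}=1$.
Otherwise $s^*=0$, so $\min\{k_j,z_j\}=\mu_j(1)\le h_j<k_j$, and it holds because $d<z_j<k_j$.

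By~\eqref{eq:ctj}, the vector~\eqref{eq:split} lies in $\Lambda_j$ whenever $d\bmod k_j<h_j$.
To count the other exponents, write $d=(t-1)k_j+\nu$ with $t\ge1$ and $0\le\nu<k_j$.
Since $z_j<\lambda_jk_j$, the condition $d<z_j$ is equivalent to $\nu<\mu_j(t)$.
By Lemma~\ref{lem:allocation}(iii), the number of such $d$ with $\nu\ge h_j$ is
\[
\sum_{t\ge1}(\mu_j(t)-h_j)^+=\sum_{t=1}^{s_j}(\mu_j(t)-h_j).
\]
Consequently,
\[
N_j\le\rho_j+\sum_{t=1}^{\lambda_j}c_{t,j}+\sum_{t=1}^{s_j}(\mu_j(t)-h_j).
\]
This is~\eqref{eq:Nj}, because $c_{t,j}=h_j$ for $t\le s_j$.
\end{proof}

For each $j$, choose a basis of $\mathcal H_j$ that contains
\begin{itemize}
\item $\rho-\dim\mathcal H'_j$ \emph{spare checks}, whose unread parts are zero, and
\item \emph{aligned checks}, whose unread parts form a basis of $\mathcal H'_j\cap\Lambda_j$.
\end{itemize}
Extend this basis of $\mathcal H'_j\cap\Lambda_j$ to a basis of $\Lambda_j$ by adding $N_j-\dim\mathcal H'_j$ \emph{missing vectors}.
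By Lemma~\ref{lem:dimension}, there are at least as many spare checks as missing vectors in total.
Assign a different spare check to each missing vector, and modify the checks as follows.
\begin{enumerate}
\item To an aligned check of layer $j$ with unread part $\varepsilon$, add $\sigma_j(\varepsilon)-\varepsilon$.
\item To the spare check assigned to a missing vector $\varepsilon\in\Lambda_j$, add $\sigma_j(\varepsilon)$.
\end{enumerate}
Let $\ci$ be the code on which the resulting $\rho\ell$ forms vanish.

The first modification adds only terms from lower layers.
So does the second.
Indeed, a layer $j$ with a missing vector has $\mathcal H'_j\ne\F_q^{B_j}$, and hence $|B_j|>\rho$.
A layer $j'$ with a spare check has $|B_{j'}|<\rho$.
Since the sets $B_j$ are nested, $j<j'$.
The parity-check matrix is thus block triangular, and its $j$-th diagonal block is a basis of $\mathcal H_j$.
By Lemma~\ref{lem:triangular}, $\ci$ is MDS.

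\subsection{Conversion and Field Size}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Both codes are MDS, so we may encode them systematically, with $\mathbf m_t$ stored in $G_t$.
By construction, the unread parts of the initial checks include $\sigma_j(\varepsilon)$ for all $\varepsilon$ in a basis of $\Lambda_j$.
Hence each form in~\eqref{eq:unread} is the unread part of a form that vanishes on $\ci$.
Its value on an initial codeword is therefore a linear function of the subsymbols that are read.

Write the checks of the $t$-th final codeword as $W\mathbf m_t+W'\mathbf y_t=0$, where $\mathbf y_t$ lists the new subsymbols.
The matrix $W'$ is invertible because $\cf$ is MDS.
The unread part of each entry of $W\mathbf m_t$ is zero or one of the forms~\eqref{eq:unread}.
Thus $W\mathbf m_t$, and with it $\mathbf y_t$, is a linear function of the data read.
\end{proof}

\begin{cor}\label{cor:field}
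Let $\lambda\ge2$, $1\le\rf<\kf$, $\ri\ge1$ and $\ell\ge1$.
\begin{enumerate}
\item[(i)] The minimum read bandwidth of a stable $[\nii,\lambda\kf;\nf,\kf;\ell]$ MDS convertible code, taken over all finite fields, is $R^*(\ell)$.
There is an integer $D\le(\kf)^2$ such that it is attained over every $\F_q$ with $q\ge\nii$ and $q\equiv1\pmod D$.
The smallest such $q$ is at most $c\,(\kf)^{2L}\nii$, with $c,L$ as in Lemma~\ref{lem:linnik}.
\item[(ii)] Suppose that $\kf<\ri$ and $R^*(\ell)=\RLP(\ell)$.
Then one can take $D=\kf$.
Every prime power $q\ge\nii$ works in Case~I, and also in Case~II when $\Delta\mid\ri\ell\gcd(\kf,\rf)$.
\end{enumerate}
All these codes are linear with direct reads.
\end{cor}

\begin{proof}
For (i), apply Theorem~\ref{thm:construction} to an optimal staircase from Theorem~\ref{thm:lower}, with $D=\lcm(k,g)$.
Lemma~\ref{lem:linnik} gives a prime $q_0\equiv1\pmod D$ with $q_0\le ck^{2L}$.
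The smallest power of $q_0$ that is at least $n$ is at most $q_0n$.

For (ii), the proof of Corollary~\ref{cor:compare} shows that an optimal profile is constant on the unchanged nodes.
So we can take $g=k$.
In Case~I, an optimal staircase has $x=0$ and $y=\lambda r\ell$, which gives $\Phi(0)=\rho\ell$.
In Case~II, the divisibility condition makes the point of Lemma~\ref{lem:WH} integral.
The corresponding staircase has $\Phi(0)=\rho\bar v+\lambda r\bar u=\rho\ell$.
In both cases the last statement of Theorem~\ref{thm:construction} applies.
\end{proof}

By Corollary~\ref{cor:compare}, the divisibility condition in (ii) is automatic unless $\Gamma=1$.
It also holds for every $\ell$ used in Case~II of~\cite{WH26}.

\section{Conclusion}\label{sec:conclusion}

We determined the minimum read bandwidth of stable MDS convertible codes in the split regime with $\rf<\kf$, for every initial redundancy and every subpacketization.
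Adding the fixed write cost $\lambda\rf\ell$ gives the minimum total bandwidth.
The lower bound comes from showing that an optimal pattern of reads can be taken to be a staircase.
The matching codes are piggybacked Reed--Solomon codes in which each layer needs only $\nii$ evaluation points.

The field size is linear in $\nii$ when $\kf$ is fixed, and every $q\ge\nii$ suffices for the parameters of the first two constructions in~\cite{WH26}.
In general our construction needs a congruence condition on $q$, so we have not obtained $q=O(\nii)$ with an absolute constant for all parameters.
Whether that condition can be removed remains open.
We have also not considered unstable conversions at a prescribed subpacketization.

\end{document}
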